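# EXTREMAL CHARACTERIZATIONS OF PROXIMAL CALCULUS FOR ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a proximal normal *regular* if it is also a Fréchet normal; for a Fréchet differentiable norm this is no restriction. We prove that in every Banach space the extremal principle, the fuzzy sum rule and the density of points with a non-zero normal, all taken in the regular proximal sense, are equivalent and imply reflexivity. They are equivalent to reflexivity if the unit functionals at which the Kadec property fails form a set of finite Hausdorff dimension. They hold in $\ell_2(X)$ exactly when $X$ is reflexive and has a Kadec norm.

*Mathematics subject classification*: primary 49J52; secondary 41A65, 46B20.
*Keywords and phrases*: proximal normal, extremal principle, fuzzy sum rule, Kadec norm, reflexive space.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. Their closed unit balls are $\mathbb B$ and $\mathbb B^*$, and $\mathbb B_r(x)=x+r\mathbb B$. The distance function of a non-empty closed set $\Omega$ is written $d_\Omega$. The space $X\times\mathbb R$ always carries the norm $(\|x\|^2+t^2)^{1/2}$.

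Proximal analysis in Hilbert spaces is presented in [6]. Its extensions to Banach spaces [4, 5, 10] rely on Lau's theorem [12]: if $X$ is reflexive and its norm is Kadec, then densely many points have a nearest point in a given non-empty closed set. Wang [15] assumed that the norm is locally uniformly convex and Fréchet differentiable. He proved that the proximal extremal principle, the proximal fuzzy sum rule and the boundary density of points with a non-zero proximal normal are then each equivalent to reflexivity. His route from density to the two calculus rules passes through reflexivity and Lau's theorem.

For general norms this route is closed. Konjagin [11] showed that the conclusion of Lau's theorem fails for every norm that is not Kadec. Yet Borwein and Fitzpatrick [2] found a reflexive space whose norm is not Kadec and in which nearest points are dense in the boundary of every closed set; see also [3]. Equivalences among calculus rules for abstract subdifferentials are known [16]. The difficulty here is to start from density alone, which gives no control over the direction of a normal.

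In this note we remove both assumptions on the norm. We work with the proximal normals that are also Fréchet normals. For a Fréchet differentiable norm these are all the proximal normals, and without this convention the equivalence fails already in the plane. Theorem 3.2 shows that the three properties are equivalent in every Banach space and imply reflexivity. Theorem 4.1 shows that reflexivity joins the list if the Kadec property fails only on a set of functionals of finite Hausdorff dimension. Wang's theorem is a case in which this set is empty. Theorem 4.2 shows that $\ell_2(X)$ has the three properties if and only if $X$ is reflexive and Kadec.

## 2. Proximal constructs for an arbitrary norm

We begin with the definitions. Let $\Omega$ be closed and $x\in\Omega$. A functional $g\in X^*$ belongs to

(a) the *proximal normal cone* $N_P(x;\Omega)$ if $g=0$, or if some $u\notin\Omega$ satisfies
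$$\|u-x\|=d_\Omega(u)\quad\text{and}\quad\langle g,u-x\rangle=\|g\|\,\|u-x\|;$$

(b) the *Fréchet normal cone* $N_F(x;\Omega)$ if $\langle g,x'-x\rangle\le o(\|x'-x\|)$ as $x'\to x$ in $\Omega$.

Let $\phi:X\to(-\infty,\infty]$ be finite at $x$. The subdifferentials $\partial_p\phi(x)$ and $\partial_F\phi(x)$ consist of those $g$ for which $(g,-1)$ lies in the corresponding cone to $\operatorname{epi}\phi$ at $(x,\phi(x))$. As is well known, $g\in\partial_F\phi(x)$ means that $\phi(x+h)\ge\phi(x)+\langle g,h\rangle-o(\|h\|)$. The *regular proximal* normals and subgradients are the elements of
$$N_R(x;\Omega):=N_P(x;\Omega)\cap N_F(x;\Omega),\qquad \partial_r\phi(x):=\partial_p\phi(x)\cap\partial_F\phi(x).$$

Suppose that the norm of $X$ is Fréchet differentiable. Then so is that of $X\times\mathbb R$, and expanding $\|u-x'\|\ge\|u-x\|$ at $x'=x$ gives
$$N_R=N_P,\qquad\partial_r=\partial_p.\tag{2.1}$$
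For any norm these constructions are local, because $u$ in (a) may be moved towards $x$. Also, $0\in\partial_r\phi(x)$ at every local minimizer.

A point $\bar x\in\Omega_1\cap\Omega_2$ is *locally extremal* for closed sets $\Omega_1,\Omega_2$ if it has a neighborhood $U$ such that $(\Omega_1-a_1)\cap(\Omega_2-a_2)\cap U=\emptyset$ for some arbitrarily small $a_1,a_2$. The *R-extremal principle* asserts that for every such point and every $\epsilon>0$ there are $x_i\in\Omega_i\cap\mathbb B_\epsilon(\bar x)$ and $g_i\in N_R(x_i;\Omega_i)$ with
$$\|g_1+g_2\|<\epsilon,\qquad 1/2-\epsilon\le\|g_i\|\le1+\epsilon\quad(i=1,2).$$

The *R-fuzzy sum rule* concerns a lower semicontinuous $\phi_1$ finite at $\bar x$ and a function $\phi_2$ Lipschitz near $\bar x$. It asserts that for $g\in\partial_r(\phi_1+\phi_2)(\bar x)$ and $\epsilon>0$ there are $x_i\in\mathbb B_\epsilon(\bar x)$ with $|\phi_i(x_i)-\phi_i(\bar x)|\le\epsilon$ and
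$$g\in\partial_r\phi_1(x_1)+\partial_r\phi_2(x_2)+\epsilon\mathbb B^*.$$
The *F-versions* of these statements use $N_F,\partial_F$, and the *proximal versions* use $N_P,\partial_p$.

A norm is *locally uniformly convex* if $2\|x_n\|^2+2\|x\|^2-\|x_n+x\|^2\to0$ forces $x_n\to x$. It is *Kadec* if $x_n\to x$ whenever $x_n\to x$ weakly and $\|x_n\|\to\|x\|$. We shall use the following known facts.

**THEOREM 2.1.** *Let $X$ be reflexive.*

(a) *The F-extremal principle holds in $X$.*

(b) *The F-fuzzy sum rule holds in $X$, and each Lipschitz function on $X$ has Fréchet subgradients on a dense set.*

(c) *$X$ has an equivalent norm $|\cdot|$ that is locally uniformly convex and Fréchet differentiable. For $s>0$ the norm $(\|\cdot\|^2+s|\cdot|^2)^{1/2}$ is locally uniformly convex, and its dual norm is Fréchet differentiable.*

Part (a) is due to Mordukhovich and Shao [14] and part (b) to Fabian [8], both in Asplund spaces. For (c), see [7, Chapters II and VII]. The result to be extended is the following.

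**THEOREM 2.2** (Wang [15, Theorem 3.2]). *If the norm of $X$ is locally uniformly convex and Fréchet differentiable, then reflexivity is equivalent to each of these properties: the proximal extremal principle; the proximal fuzzy sum rule; the density of $\{x:N_P(x;\Omega)\ne\{0\}\}$ in $\operatorname{bd}\Omega$ for all non-empty closed $\Omega$.*

## 3. Nonsmooth characterizations for arbitrary norms

One elementary observation takes us from functions to sets.

**LEMMA 3.1.** *Let $\phi$ be lower semicontinuous and $0\ne g\in\partial_r\phi(x)$. Then $g\in N_R(x;S)$, where $S=\{\phi\le\phi(x)\}$.*

PROOF. Clearly $g\in N_F(x;S)$. Choose $(a,s)\neq0$ such that $(x,\phi(x))$ is a point of $\operatorname{epi}\phi$ nearest to $(x+a,\phi(x)+s)$ and
$$\langle g,a\rangle-s=(\|g\|^2+1)^{1/2}(\|a\|^2+s^2)^{1/2}.$$
Equality in the Cauchy–Schwarz inequality gives $a\ne0$ and $\langle g,a\rangle=\|g\|\|a\|$. If $x'\in S$, then $(x',\phi(x))\in\operatorname{epi}\phi$, so $\|x+a-x'\|\ge\|a\|$. Thus $g\in N_P(x;S)$. □

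Here is the main result.

**THEOREM 3.2.** *For every Banach space $X$, with any norm, the following are equivalent.*

(i) *If $\phi:X\to(-\infty,\infty]$ is lower semicontinuous, $f\in\partial_F\phi(\bar x)$ and $\epsilon>0$, then there are $x\in\mathbb B_\epsilon(\bar x)$ and $g\in\partial_r\phi(x)$ with $|\phi(x)-\phi(\bar x)|\le\epsilon$ and $\|g-f\|\le\epsilon$.*

(ii) *The R-extremal principle holds in $X$.*

(iii) *For every non-empty closed $\Omega\subset X$, the points $x$ with $N_R(x;\Omega)\ne\{0\}$ are dense in $\operatorname{bd}\Omega$.*

(iv) *The R-fuzzy sum rule holds in $X$.*

(v) *For every Lipschitz $\psi:X\to\mathbb R$, the points $x$ with $\partial_r\psi(x)\ne\emptyset$ are dense in $X$.*

*Each of them implies that $X$ is reflexive.*

By (2.1), for a Fréchet differentiable norm statements (ii)–(iv) are exactly the three properties in Theorem 2.2. For reflexive spaces with a norm as in that theorem, (i) is [15, Proposition 3.4]; see also Loewen [13].

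PROOF. We first deal with reflexivity. We then prove the chains (i) ⇒ (ii) ⇒ (iii) and (i) ⇒ (iv) ⇒ (v). These steps follow familiar arguments from [14, 15]. The new step is the return from (iii) or (v) to (i).

**Each of (i), (iii), (v) implies reflexivity.** Let $f\in X^*$, $\|f\|=1$. Apply (iii) to a half-space, or apply (i) or (v) to the function $f$ and use Lemma 3.1. In each case some $u$ outside a half-space $\{f\le c\}$ has a nearest point $x$ in it. Then $\|u-x\|=\langle f,u\rangle-c\le\langle f,u-x\rangle$, so $f$ attains its norm. James' theorem applies.

**(i) implies (ii) and (iv).** Since $X$ is reflexive, the F-versions of both statements hold. Apply (i) to the indicator function of a closed set and use Lemma 3.1. This shows that each non-zero Fréchet normal is a norm limit of regular proximal normals at nearby points, which gives (ii). For (iv), use $\partial_r\subset\partial_F$ and the F-fuzzy sum rule, and approximate the two resulting subgradients by (i). By locality we may first redefine $\phi_2$ to be $+\infty$ outside a small closed ball.

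**(ii) implies (iii).** Every $\bar x\in\operatorname{bd}\Omega$ is locally extremal for $\Omega$ and $\{\bar x\}$. Take $\epsilon<1/2$.

**(iv) implies (v).** Apply the rule to $0\in\partial_r(\psi+(-\psi))(\bar x)$.

**(iii) or (v) implies (i).** We know that $X$ is reflexive. We shall apply the hypothesis to an infimal convolution of $\phi$ with a kernel adapted to the norm. For a function $\Phi$ on a subset of $X^*$, differentiable at $g$, write
$$D_\Phi(g',g):=\Phi(g')-\Phi(g)-\langle g'-g,\Phi'(g)\rangle,$$
where $\Phi'(g)\in X$. The conjugate of the kernel comes from the next proposition. Its point is that a differentiable function can satisfy (a), however rough the dual norm is.

**PROPOSITION 3.3.** *Let $X$ be reflexive, $f\in X^*$ and $0<\epsilon<\|f\|$. There are an open convex set $V$ with $f\in V\subset f+\epsilon\mathbb B^*$ and a lower semicontinuous convex function $\Phi:X^*\to[0,\infty]$, with domain $V$ and Fréchet differentiable on $V$, such that for $g,g',g_n\in V$:*

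(a) $D_\Phi(g',g)\ge(\|g'\|-\|g\|)^2$;

(b) *$D_\Phi(g_n,g)\to0$ implies $g_n\to g$.*

To prove this, take an equivalent locally uniformly convex and Fréchet differentiable norm $p\ge\|\cdot\|$ on $X^*$. Put $V=\{g:p(g-f)<\epsilon\}$. This set is bounded and omits $0$. By Theorem 2.1(c) there are Fréchet differentiable norms $\nu_j\le\|\cdot\|$ on $X^*$, $j\ge0$, with $\|\cdot\|-\nu_j\le4^{-j-1}$ on $V$.

Set $\omega_0=\nu_0$ and $\omega_j=\nu_j-\nu_{j-1}$ for $j\geq1$. On $V$ we have $\sum_j\omega_j=\|\cdot\|$, and $|\omega_j|\le4^{-j}$ for $j\ge1$. We convexify the squares $\omega_j^2$, as is done for differences of convex functions (compare [9]), by setting
$$\Phi_0=\omega_0^2,\qquad\Phi_j=\omega_j^2+2\cdot4^{-j}(\nu_j+\nu_{j-1})\quad(j\ge1).$$
Every differentiable $\omega$ satisfies
$$D_{\omega^2}(g',g)=(\omega(g')-\omega(g))^2+2\omega(g)D_\omega(g',g).$$
Moreover $D_{\nu_j}\ge0$, and $|D_{\omega_j}|\le D_{\nu_j}+D_{\nu_{j-1}}$ for $j\ge1$. Therefore
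$$D_{\Phi_j}(g',g)\ge(\omega_j(g')-\omega_j(g))^2\qquad(j\ge0).$$

Each $\nu_j$ is 1-Lipschitz, so $\Phi_j$ and $\Phi_j'$ are $O(4^{-j})$ uniformly on $V$. Hence $\Psi=\sum_{j\ge0}2^{j+1}\Phi_j$ is non-negative and Fréchet differentiable on $V$, and may be differentiated termwise. Since $\sum_{j\ge0}2^{-j-1}=1$, the Cauchy–Schwarz inequality gives
$$D_\Psi(g',g)\ge\sum_{j\ge0}2^{j+1}(\omega_j(g')-\omega_j(g))^2\ge(\|g'\|-\|g\|)^2.$$
In particular $\Psi$ is convex. Define
$$\Phi(g)=\Psi(g)+p(g)^2+\frac1{\epsilon^2-p(g-f)^2}\quad(g\in V),$$
and $\Phi=+\infty$ elsewhere. All three terms are convex and Fréchet differentiable on $V$. The first gives (a), and the last makes $\Phi$ lower semicontinuous. The subgradient inequality for $p^2$ at $g$, evaluated at $(g_n+g)/2$, gives
$$0\le2p(g_n)^2+2p(g)^2-p(g_n+g)^2\le2D_{p^2}(g_n,g)\le 2D_\Phi(g_n,g).$$
Thus (b) holds, and the proposition is proved.

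We return to (i). We may assume $\bar x=0$ and $\phi(0)=0$. In Steps 1–3 we suppose that $f\ne0$ and, without loss of generality, that $\epsilon<\|f\|$.

*Step 1: the convolution.* Take $V,\Phi$ from Proposition 3.3 and put $L=\|f\|+\epsilon$. Choose $\eta,M>0$ with $\Phi\le M$ on $f+2\eta\mathbb B^*$; then $2\eta\le\epsilon$. Choose $0<\delta\le\epsilon/(1+L)$ such that
$$\phi(x)\ge\langle f,x\rangle-\eta\|x\|\qquad(\|x\|\le\delta).\tag{3.1}$$
With $t=\eta\delta/(4M)$, define
$$k(w)=\sup_{g\in V}\{\langle g,w\rangle-t\Phi(g)\},\qquad\psi(z)=\inf_{\|x\|\le\delta}\{\phi(x)+k(z-x)\}.$$
Both functions are finite and $L$-Lipschitz, and $\psi\le k$. The function $k$ is convex, its conjugate is $t\Phi$, and
$$\langle f,w\rangle+2\eta\|w\|-tM\le k(w)\le\langle f,w\rangle+\epsilon\|w\|.\tag{3.2}$$

Take a unit vector $v$ with $c:=\langle f,v\rangle-\epsilon>0$. Then $k(w+sv)\ge k(w)+cs$ for all $w$ and $s\ge0$, and the same holds for $\psi$. So $0$ is a boundary point of $\{\psi\le\psi(0)\}$, and no Fréchet subgradient of $\psi$ vanishes.

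Now use (iii), or (v) and Lemma 3.1. We obtain $z$ with $\|z\|\le\eta\delta/(8\epsilon)$ and a unit functional
$$z^*\in N_R(z;S),\qquad S=\{\psi\le\psi(z)\}.$$
Thus there are a unit vector $y$ with $\langle z^*,y\rangle=1$ and a number $r>0$ such that $d_S(z+ry)=r$. By continuity,
$$\psi\ge\psi(z)\quad\text{on }\mathbb B_r(z+ry).\tag{3.3}$$
This remains true if $r$ is decreased.

*Step 2: the infimum defining $\psi(z)$ is attained.* Deducing attainment from subdifferentiability is a classical device [2, 4, 6]. Here we have only a normal to a sublevel set, but that is enough.

Let $0<\sigma<1/2$. For $h\ne0$ put $\tau=2(|\langle z^*,h\rangle|+\sigma\|h\|)$ and $h'=h+\tau y$. Then $\|h'\|\le4\|h\|$ and
$$\langle z^*,h'\rangle-\sigma\|h'\|\ge(1/2-\sigma)\tau>0.$$
As $z^*\in N_F(z;S)$, we have $z+h'\notin S$ when $h$ is small, and so $\psi(z+h)\ge\psi(z)-L\tau$. Consequently there are $\sigma_n\downarrow0$ and $s_n\in(0,1]$ with
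$$\psi(z+h)\ge\psi(z)-2L(|\langle z^*,h\rangle|+\sigma_n\|h\|)\qquad(\|h\|\le s_n).$$

Choose $x_n\in\delta\mathbb B$ such that $w_n=z-x_n$ satisfies $\phi(x_n)+k(w_n)\le\psi(z)+\sigma_ns_n$. Since $\psi(z+h)\le\phi(x_n)+k(w_n+h)$, the convex function
$$h\mapsto k(w_n+h)-k(w_n)+2L(|\langle z^*,h\rangle|+\sigma_n\|h\|)$$
is at least $-\sigma_ns_n$ on $s_n\mathbb B$. It vanishes at $0$, so it is at least $-\sigma_n\|h\|$ outside that ball. Hence, for all $h$,
$$k(w_n+h)-k(w_n)+\sigma_n\ge-2L|\langle z^*,h\rangle|-(2L+1)\sigma_n\|h\|.$$
The sandwich theorem places a continuous affine function between the two sides. Its constant term is non-negative, and its linear part $g_n$ satisfies
$$g_n\in[-2L,2L]z^*+(2L+1)\sigma_n\mathbb B^*,\qquad 0\le k(w_n)+t\Phi(g_n)-\langle g_n,w_n\rangle\le\sigma_n.$$

Pass to a subsequence along which $g_n$ converges in norm to some $g\in\mathbb Rz^*$. The sequence $(w_n)$ is bounded, hence so is $(\Phi(g_n))$. Thus $g\in V$ by lower semicontinuity. Continuity of $\Phi$ on $V$ now gives
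$$\gamma_n:=k(w_n)+t\Phi(g)-\langle g,w_n\rangle\to0.$$

We next use the duality between differentiability and strong exposure, as in [1]. Put $w=t\Phi'(g)$. For $e\in X^*$, the inequality $\langle g+e,w_n\rangle\le k(w_n)+t\Phi(g+e)$ reads
$$\langle e,w_n-w\rangle\le tD_\Phi(g+e,g)+\gamma_n.$$
Take the supremum over $\|e\|=s$, let $n\to\infty$, divide by $s$, and let $s\downarrow0$. We get $w_n\to w$. Therefore $x_n\to x:=z-w\in\delta\mathbb B$, and lower semicontinuity yields
$$\phi(x)+k(w)=\psi(z).\tag{3.4}$$

In particular $\phi(x)+k(z-x)\le k(z)$. Together with (3.1) and (3.2), this implies $\eta\|x\|\le tM+2\epsilon\|z\|$. Using also the Lipschitz property of $k$, we obtain
$$\|x\|\le\delta/2,\qquad|\phi(x)|\le L\|x\|\le\epsilon,\qquad\|g-f\|\le\epsilon.$$

*Step 3: $g\in\partial_r\phi(x)$.* Since $k(w)=\langle g,w\rangle-t\Phi(g)$,
$$0\le k(w+h)-k(w)-\langle g,h\rangle=\sup_{g'\in V}\{\langle g'-g,h\rangle-tD_\Phi(g',g)\}.$$
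Given $\sigma>0$, Proposition 3.3(b) bounds $D_\Phi(g',g)$ away from zero for $\|g'-g\|\ge\sigma$. As $V$ is bounded, the supremum is at most $\sigma\|h\|$ for small $h$. So $k$ has Fréchet derivative $g$ at $w$. By (3.4),
$$\phi(x+h)-\phi(x)\ge k(w)-k(w-h)\qquad(\|h\|\le\delta/2),$$
and hence $g\in\partial_F\phi(x)$.

By (3.3) and (3.4), $k(w+sy)\ge k(w)$ for small $s>0$, so $\langle g,y\rangle\ge0$. As $g$ is a non-zero multiple of $z^*$, we have $\langle g,y\rangle=\|g\|>0$.

Fix $h$ with $\|h\|\le\delta/2$ and put $\Delta=\|ry-h\|-r$. By (3.3) and (3.4) again,
$$\phi(x+h)+k(w-h+ry+rb)\ge\phi(x)+k(w)\qquad(b\in\mathbb B).$$
By reflexivity, choose $b\in\mathbb B$ minimizing $k(w-h+ry+rb)$. The convex optimality condition provides a subgradient $g'\in V$ of $k$ at $w-h+ry+rb$ with $\langle g',b\rangle=-\|g'\|$. Using Proposition 3.3(a), we find
$$\begin{aligned}k(w-h+ry+rb)-k(w)&=\langle g',ry-h\rangle-r\|g'\|-tD_\Phi(g',g)\\&\le\|g'\|\Delta-t(\|g'\|-\|g\|)^2\\&\le\|g\|\Delta+\Delta^2/(4t).\end{aligned}$$
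Thus
$$\phi(x+h)-\phi(x)\ge-\|g\|\Delta-\Delta^2/(4t).\tag{3.5}$$

This argument is valid for all sufficiently small $r$. Put $\rho=r/\|g\|$, and take $r$ so small that $\rho\le2t$ and $r+(r^2+\rho^2)^{1/2}\le\delta/2$. We claim that $(x,\phi(x))$ is a point of $\operatorname{epi}\phi$ nearest to $(x+ry,\phi(x)-\rho)$.

Let $(x+h,\phi(x)+\tau)\in\operatorname{epi}\phi$. If $\|h\|>\delta/2$, then $\|ry-h\|^2\ge r^2+\rho^2$. Otherwise (3.5) gives
$$\|ry-h\|^2+(\tau+\rho)^2-(r^2+\rho^2)\ge2r\Delta+\Delta^2+2\rho\tau\ge\Big(1-\frac\rho{2t}\Big)\Delta^2\ge0.$$
This proves the claim. Finally, $(g,-1)$ attains its norm in the direction $(ry,-\rho)=\rho(\|g\|y,-1)$. Hence $g\in\partial_p\phi(x)$, and (i) holds for $f\ne0$.

*Step 4: the case $f=0$.* If $0$ is a local minimizer, take $x=0$ and $g=0$. Otherwise let $0<\epsilon<1$, and choose $0<\delta<\epsilon$ with $\phi\ge-\epsilon\|\cdot\|$ on $\delta\mathbb B$. There are $x_1$ with $\|x_1\|<\delta/4$ and $\eta\in(0,\epsilon)$ such that $\phi(x_1)+\eta\|x_1\|<0$. Put
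$$\theta(x)=\eta\|x\|+2\epsilon\max\{\|x\|-\delta/4,0\}.$$
Ekeland's principle gives $x_0\in\delta\mathbb B$, with $(\phi+\theta)(x_0)<0$, which minimizes $\phi+\theta+(\eta/4)\|\cdot-x_0\|$ on $\delta\mathbb B$. Necessarily $0<\|x_0\|<\delta/2$ and $|\phi(x_0)|<\epsilon$.

At non-zero points, the subgradients of the convex function $\theta$ have norms in $[\eta,3\epsilon]$. The F-fuzzy sum rule therefore gives $x'$ and $f'\in\partial_F\phi(x')$ with
$$\|x'\|<\epsilon,\qquad|\phi(x')|<\epsilon,\qquad\eta/2\le\|f'\|\le4\epsilon.$$
Apply Steps 1–3 to $f'$ at $x'$. Since $\epsilon$ is arbitrary, (i) follows. □

## 4. Reflexive spaces and Kadec norms

Let $\Sigma(X)$ be the set of unit functionals $g$ for which some sequence $(b_n)\subset\mathbb B$ with $\langle g,b_n\rangle\to1$ converges weakly but not in norm. This set is empty exactly when the norm is Kadec, so it is empty for locally uniformly convex norms. In view of (2.1), the next result contains Theorem 2.2.

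**THEOREM 4.1.** *Suppose that $\Sigma(X)$ is empty or has finite Hausdorff dimension in the norm of $X^*$. Then statements* (i)–(v) *of Theorem 3.2 are equivalent to the reflexivity of $X$.*

PROOF. Suppose that $X$ is reflexive and (iii) fails. Then there are a closed set $\Omega$, a point $\bar x\in\operatorname{bd}\Omega$ and $\delta>0$ such that $N_R(x;\Omega)=\{0\}$ on $\Omega\cap\mathbb B_{2\delta}(\bar x)$. Write $d=d_\Omega$. We show that $\Sigma(X)$ has dimension at least $m$ for every $m$.

*Step 1: subgradients of $d$.* This step is the standard argument of [2, 4]. Let $u\in\mathbb B_\delta(\bar x)\setminus\Omega$, $g\in\partial_Fd(u)$ and $R=d(u)$. Take $x_n\in\Omega$ with $\|u-x_n\|\to R$, and put $b_n=(u-x_n)/\|u-x_n\|$. We have $\|g\|\le1$ and
$$d(u-sb_n)\le\|u-x_n\|-s\qquad(0<s<R).\tag{4.1}$$
The subgradient inequality now gives $\langle g,b_n\rangle\to1$, so $\|g\|=1$.

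Suppose that $u$ had a nearest point $x$. Taking $x_n=x$ shows that $g\in N_P(x;\Omega)$. Since $d(u+x'-x)\le d(u)$ for $x'\in\Omega$, also $g\in N_F(x;\Omega)$. This is impossible, because $\|x-\bar x\|\le2\delta$.

Pass to a subsequence with $b_n\to b$ weakly. Then $\langle g,b\rangle=\|b\|=1$, and so $u-Rb\notin\Omega$. It follows that no subsequence of $(b_n)$ converges in norm. In particular $g\in\Sigma(X)$.

*Step 2: wells.* Call $(Q,\ell)$ an *$m$-well* if $Q$ is an $m$-dimensional compact convex subset of $\operatorname{int}\mathbb B_\delta(\bar x)\setminus\Omega$, $\ell\in X^*$, and all minimizers of $d-\ell$ on $Q$ lie in the relative interior of $Q$. Any single point of that open set gives a $0$-well. Small translations of $Q$ and small changes of $\ell$ preserve wells. Let $E=\operatorname{span}(Q-Q)$ and consider the Lipschitz function
$$\mu(w,\ell)=\min_{q\in Q}\{d(q+w)-\langle\ell,q\rangle\}.$$

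Choose a small $w$ at which $\mu(\cdot,\ell)$ has a Fréchet subgradient $g$, and replace $Q$ by $Q+w$. If $u$ minimizes $d-\ell$ on the new $Q$, then
$$d(q+h)-d(u)\ge\langle\ell,q-u\rangle+\langle g,h\rangle-o(\|h\|)\quad\text{uniformly in }q\in Q.\tag{4.2}$$
Taking $q=u$ gives $g\in\partial_Fd(u)$, so $g\in\Sigma(X)$. Taking $q=u-h$ with small $h\in E$ gives $g|_E=\ell|_E$.

The same argument applies to all functionals near $\ell$. Hence the restriction map $X^*\to E^*$ sends $\Sigma(X)$ onto a set with interior points. This map is Lipschitz, so the existence of an $m$-well implies that $\Sigma(X)$ has Hausdorff dimension at least $m$.

If we allow a small change of $\ell$ as well, we can also make the minimizer $u$ unique. To do so, choose a nearby point $(w,\ell)$ at which $\mu$ has a Fréchet subgradient $(g,\xi)\in X^*\times X$. Every $q$ attaining $\mu(w,\ell)$ satisfies
$$-\langle \ell',q\rangle\ge\mu(w,\ell+\ell')-\mu(w,\ell)\ge\langle \ell',\xi\rangle-o(\|\ell'\|),$$
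and so $q=-\xi$.

*Step 3: from an $m$-well to an $(m+1)$-well.* Arrange (4.2) with a unique minimizer $u$, and take $R,x_n,b_n,b$ from Step 1. The function
$$e(p)=d(p)-R-\langle g,p-u\rangle$$
is 2-Lipschitz, vanishes at $u$, and is positive on $Q\setminus\{u\}$.

Put $a=d(u-Rb)\in(0,2R]$ and $s=R-a/8$. Shrink $Q$ homothetically about $u$ so that $Q\subset\mathbb B_{a/16}(u)$. Since $e(u-Rb)=a$, we have $e(q-sb)\ge a/2$ for $q\in Q$. Choose $0<\beta<a/2$ such that $e\ge\beta$ on the relative boundary of $Q$, which is empty if $m=0$. By (4.2), there is $0<\sigma<\beta/(16R)$ such that
$$e(q+h)\ge-\beta\sigma/4\qquad(q\in Q,\ \|h\|\le2R\sigma).$$

The vectors $c_n=s(b-b_n)$ are weakly null and have no norm null subsequence. Hence $c_n\notin E$ for large $n$. The points
$$P(q,\tau)=q-sb+\tau c_n\qquad(q\in Q,\ 0\le\tau\le1+\sigma)$$
then form an $(m+1)$-dimensional compact convex set $Q'$.

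We can write $P(q,\tau)=q+h-sb'$, where $b'$ lies on the segment $[b,b_n]$ and $h=\max\{\tau-1,0\}c_n$. Here $\|h\|\le2R\sigma$. Thus $\|P(q,\tau)-u\|\le a/16+2R\sigma+s<R$, and $Q'$ misses $\Omega$. Moreover,
$$e(P(q,\tau))\ge e(q+h)-s(1-\langle g,b'\rangle)\ge e(q+h)-o(1)$$
as $n\to\infty$, uniformly in $q$ and $\tau$.

Consider $G(q,\tau)=e(P(q,\tau))+\beta(\tau-1)/2$. The estimates above give
$$G(q,\tau)\ge\begin{cases}\beta/2&\text{if }\tau=0,\\ \beta/4-o(1)&\text{if $q$ lies in the relative boundary of }Q,\\ \beta\sigma/4-o(1)&\text{if }\tau=1+\sigma.\end{cases}$$
On the other hand, $G(u,1)\le\|u-x_n\|-R\to0$ by (4.1). For large $n$, therefore, $G$ attains its minimum only in the relative interior. As a function on $Q'$, it differs from $d$ by an affine function, whose linear part extends to an element of $X^*$.

It remains to locate $Q'$. Suppose that $Q\subset\operatorname{int}\mathbb B_\rho(\bar x)$ with $\rho\le\delta/2$; small translations preserve this inclusion. Since $R\le\|u-\bar x\|$, we get $Q'\subset\operatorname{int}\mathbb B_{2\rho}(\bar x)$, and $Q'$ gives an $(m+1)$-well. Starting from a point outside $\Omega$ at distance less than $2^{-m}\delta$ from $\bar x$, we reach an $m$-well. As $m$ is arbitrary, Step 2 contradicts the hypothesis on $\Sigma(X)$. □

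For the space $\ell_2(X)$ of sequences $z=(z_i)_{i\ge1}$ in $X$ with finite norm $(\sum_i\|z_i\|^2)^{1/2}$, there is an exact criterion with no side condition.

**THEOREM 4.2.** *For every Banach space $X$ the following are equivalent.*

(a) *$X$ is reflexive and its norm is Kadec.*

(b) *Statements* (i)–(v) *of Theorem 3.2 hold in $\ell_2(X)$.*

(c) *Every non-empty closed proper subset of $\ell_2(X)$ contains a nearest point to some point outside it.*

PROOF. **(a) implies (b).** The space $\ell_2(X)$ is reflexive. Suppose that $z^n\to z$ weakly and $\|z^n\|\to\|z\|$. Weak lower semicontinuity, applied to one coordinate and to the remaining ones, gives $\|z_i^n\|\to\|z_i\|$. Hence $z_i^n\to z_i$ for each $i$. The norms of the tails then converge too, and so $z^n\to z$. Thus $\Sigma(\ell_2(X))$ is empty and Theorem 4.1 applies.

**(b) implies (c).** Such a set has a boundary point, so (iii) applies.

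**(c) implies (a).** Half-spaces and James' theorem give reflexivity as before. Suppose that $f\in\Sigma(X)$. Choose $b_n\in\mathbb B$ converging weakly to $y$, with $\langle f,y\rangle=1$ and $\inf_n\|b_n-y\|>0$. Take unit functionals norming the vectors $b_n-y$, pass to a weakly convergent subsequence, subtract its limit, and rescale. After discarding finitely many terms we have a weakly null sequence $(f_n)$ and a constant $M$ with
$$\langle f_n,b_n-y\rangle\ge1,\qquad\|f_n\|\le M.$$

In the spirit of Konjagin's example [11, 2], put
$$p(x)=\inf_n\Big(\frac1n+\max\{1-\langle f_n,x\rangle,0\}\Big),\qquad q(x)=\frac{p(x)}{2M}-\langle f,x\rangle.$$
The terms of the infimum are positive and tend to $1$, so $0<p\le1$. The function $q$ is $3/2$-Lipschitz, and $q(x+y)\le q(x)-1/2$. If $r\ge1$, then $p(u+rb_n)\to0$ for every $u$. Consequently the infimum of $q$ over $\mathbb B_r(u)$ equals $-\langle f,u\rangle-r$ and is not attained.

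The function $F(z)=\sum_{i\ge1}8^{-i}q(4^iz_i)$ is Lipschitz on $\ell_2(X)$ and unbounded above and below. So $\Omega=\{F\le0\}$ is non-empty, closed and proper. By (c), some $u\notin\Omega$ has a nearest point $z\in\Omega$. Then $z$ minimizes $F$ on the closed ball of radius $\|z-u\|$ about $u$. Put $r_i=\|z_i-u_i\|$. Varying only the $i$th coordinate shows that $q$ attains its infimum on a ball of radius $4^ir_i$. Hence $r_i<4^{-i}$ for all $i$.

Fix $j$ with $r_j>0$, and let $i>j$ be large. Replace $z_i$ by $z_i+4^{-i}y$. This raises $\|z-u\|^2$ by at most $3\cdot16^{-i}$ and lowers $F$ by at least $8^{-i}/2$. Next move $z_j$ towards $u_j$ through the distance $s=3\cdot16^{-i}/r_j\le r_j$. This lowers $\|z-u\|^2$ by at least $r_js=3\cdot16^{-i}$ and raises $F$ by at most $s$. For large $i$ we have $s<8^{-i}/2$, which contradicts the minimality of $z$. □

REMARK. Even for Fréchet differentiable norms, neither "reflexive" nor "reflexive and Kadec" can be added to the list in Theorem 3.2. Let $H=\mathbb R\oplus_2\ell_2$, and let $X$ be $H$ renormed with unit ball $\mathbb B_H+(\{0\}\times\mathbb B_{\ell_2})$. Each boundary point lies on a translate of $\mathbb B_H$ contained in this ball, so the norm is Fréchet differentiable. The dual norm is
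$$(s,g)\mapsto(s^2+\|g\|_2^2)^{1/2}+\|g\|_2,$$
which is Fréchet differentiable where $g\ne0$. Šmulyan's criterion [7, Chapter I] and the sequence $(1,e_n)$, with $(e_n)$ orthonormal, show that $\Sigma(X)=\{\pm(1,0)\}$. So $X$ satisfies (i)–(v) although its norm is not Kadec.

The space $\ell_2(X)$ is isomorphic to a Hilbert space. Its duality map acts coordinatewise and is continuous, so its norm is Fréchet differentiable. By Theorem 4.2 it satisfies none of (i)–(v); compare [3, Question 1].

REMARK. For nonsmooth norms one cannot use $N_P$ and $\partial_p$ throughout Theorem 3.2. Give $\mathbb R^2$ the norm whose dual is $\max\{(g_1^2+g_2^2)^{1/2},\sqrt2|g_2|\}$. For a non-zero linear function $f$, the set $\partial_pf(x)$ consists of the functionals of norm $\|f\|$ that share a norming unit vector with $f$. It equals $\{f\}$ for $f=(2,1)$ and for $f=(-2,1)$, but it equals $[-2,2]\times\{2\}$ for their sum. So the fuzzy sum rule for $\partial_p$ fails. On the other hand, the $N_P$-versions of (ii) and (iii) hold by Theorem 4.1. We do not know whether, for every norm, the $N_P$-version of (iii) implies (iii) itself.
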